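\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ue}{\underline{\eta}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title[Step Size Growth in Projected Subgradient Ascent]{A Sharp Limit on Step Size Growth in Projected Subgradient Ascent for Semialgebraic Convex Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how fast the step sizes of projected subgradient ascent may grow when a finite convex semialgebraic function is maximized over a compact convex semialgebraic set. For finite step sizes $\eta_k$ bounded away from zero, the iterates converge on every such problem if and only if $\eta_0+\dots+\eta_k=k^{1+o(1)}$. When this condition fails, there is a problem in $\rr^6$ on which the iterates fail to converge from an open set of starting points. For step sizes $\eta_k\ge(k+1)^\alpha$ with $\alpha>0$, and for the infinite step sizes that give the unit-step conditional gradient method, the objective in the counterexample can be a convex quartic polynomial.
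\end{abstract}
\maketitle

\section{Introduction}

Let $f:\rr^d\to\rr$ be convex and let $S\subseteq\rr^d$ be nonempty, compact and convex. Projected subgradient ascent (PGA) approaches the problem
\begin{equation}\label{eq:problem}
\max_{x\in S}\; f(x)
\end{equation}
through the iteration $x_{k+1}=P_S(x_k+\eta_kg_k)$, where $g_k\in\partial f(x_k)$ and $P_S$ is the orthogonal projection.

Felzenszwalb and Lee \cite{FL} showed that this method tolerates large steps. For linear $f$ it converges with any nonsummable step sizes. For general $f$, they proved that the accumulation points form a connected set of first-order stationary points, provided the step sizes stay between two arbitrary positive constants. They also identified the limit of infinite step size with a version of the unit-step conditional gradient method. Between bounded and infinite steps lie the schedules that grow with $k$. We ask how much growth is compatible with convergence of the whole sequence $\{x_k\}$.

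We study this question when $f$ and $S$ are semialgebraic, a class that includes polynomial objectives and the compact feasible sets of semidefinite programming. Here the Kurdyka--\L{}ojasiewicz (KL) inequality gives convergence for steps between two positive constants, so any failure is caused by the growth of the steps. Our main result is a complete answer for finite step sizes bounded away from zero. PGA converges on every semialgebraic problem if and only if
\begin{equation}\label{eq:condition}
\eta_0+\eta_1+\dots+\eta_k=k^{1+o(1)}
\end{equation}
(Theorem~\ref{thm:main}). For instance, $\eta_k=\log^{10}(k+2)$ always works and $\eta_k=(k+1)^{0.01}$ does not. Individual steps may be much longer than the average. If $\eta_k=1$ except when $k$ is a power of two, the exceptional steps can have size $k$, but not size $k^{1.01}$.

The condition comes from a competition between two exponents. If the objective values converge at rate $k^{-\rho}$ and the sum in \eqref{eq:condition} grows like $k^\sigma$, then the iterates converge when $\sigma<\rho$ (Proposition~\ref{prop:length}). For every rational $\rho>1$ and every $\sigma>\rho$ they can fail to converge, in $\rr^6$ and from an open set of starting points (Theorem~\ref{thm:example}). The objective in these examples is Lipschitz and is differentiable at every iterate. When $\eta_k\ge(k+1)^\alpha$ for some $\alpha>0$, infinite steps included, the failure occurs with a convex quartic objective (Theorem~\ref{thm:quartic}).

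The standard KL argument \cite{ABS} requires each step to improve the objective by a fixed multiple of $\|x_{k+1}-x_k\|^2$. For PGA the available multiple is $1/\eta_k$, so that argument is limited to bounded steps. Banert and Bo\c{t} \cite{BB} and Liu, Pong and Takeda \cite{LPT} treated nonsmooth difference-of-convex (DC) programs, again with bounded steps, by applying the KL inequality to a function that involves the convex conjugate. Our proof of sufficiency uses their function and the rate recursion of \cite{AB}. It adds a comparison between the actual step and a short step that is never taken.

Most of the work goes into necessity. The nonconvergent gradient trajectories of \cite{AMA} come from a transcendental function. The counterexamples of \cite{BP}, and those of \cite{BCP} for the Frank--Wolfe method in convex minimization, interpolate infinitely many nested convex sets. That freedom is not available with semialgebraic data. Niu \cite[Example 2]{Niu} gives a polyhedral example in which the DC algorithm alternates between tied solutions of its subproblem. Our examples do not depend on the choice of subgradients or on how ties are broken. The effect of parameter schedules on convergence of iterates has also been studied recently for vanishing subgradient steps \cite{CS} and for variable smoothing \cite{Tao1,Tao2}. We know of no earlier publication that characterizes the admissible growing step sizes for PGA.

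\section{Convergence with Slowly Growing Step Sizes}
\label{sec:upper}

We call \eqref{eq:problem} a \emph{semialgebraic problem} if, in addition to the assumptions above, $S$ and the graph of $f$ are semialgebraic. We write $N_S(x)$ for the normal cone. A point $x\in S$ is \emph{first-order stationary} if $\partial f(x)\cap N_S(x)\ne\emptyset$. It is convenient to treat finite and infinite steps together, with the convention $1/\infty=0$.

\begin{defin}[Projected Subgradient Ascent]\label{def:pga}
Given $x_0\in S$ and step sizes $\eta_k\in(0,\infty]$, PGA picks any $g_k\in\partial f(x_k)$ and any maximizer $x_{k+1}$ over $S$ of
\[
x\mapsto\langle g_k,x-x_k\rangle-\frac{\|x-x_k\|^2}{2\eta_k}.
\]
\end{defin}

For finite $\eta_k$ this gives $x_{k+1}=P_S(x_k+\eta_kg_k)$. For $\eta_k=\infty$ it is a unit conditional gradient step, and it includes the rule of \cite[Section 3.3]{FL}.

\begin{defin}[Growth Exponent]
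The \emph{growth exponent} of a sequence of finite step sizes is
\[
\sigma=\limsup_{k\to\infty}\frac{\log(\eta_0+\dots+\eta_k)}{\log k}.
\]
\end{defin}

Throughout this section we assume $\eta_k\ge\ue$ for a constant $\ue\in(0,\infty)$. Then $\sigma\in[1,\infty]$, and \eqref{eq:condition} says that $\sigma=1$. Define
\[
\Delta_k=f(x_{k+1})-f(x_k),\qquad \hat x_k=P_S(x_k+\ue g_k).
\]
The first lemma collects inequalities from \cite{FL}.

\begin{lem}\label{lem:progress}
For every $k$,
\[
\Delta_k\ge\frac{\|x_{k+1}-x_k\|^2}{\eta_k}
\qquad\text{and}\qquad
\Delta_k\ge\langle g_k,\hat x_k-x_k\rangle\ge\frac{\|\hat x_k-x_k\|^2}{\ue}.
\]
\end{lem}
\begin{proof}
Convexity gives $\Delta_k\ge\langle g_k,x_{k+1}-x_k\rangle$. The optimality condition $g_k-(x_{k+1}-x_k)/\eta_k\in N_S(x_{k+1})$, tested at $x_k$, gives $\langle g_k,x_{k+1}-x_k\rangle\ge\|x_{k+1}-x_k\|^2/\eta_k$. The same holds for $\hat x_k$ and $\ue$. Finally, $\langle g_k,x_{k+1}\rangle\ge\langle g_k,\hat x_k\rangle$. This is clear for $\eta_k=\infty$. For finite steps it holds because $\langle g,P_S(x+\eta g)\rangle$ is nondecreasing in $\eta$ \cite[Proposition 2.8]{FL}.
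\end{proof}

In particular $f(x_k)$ increases to a limit $f_\infty$. Let $\phi_k=f_\infty-f(x_k)$. To bound $\phi_k$ we use the KL inequality in the following form, where $\partial$ is the limiting subdifferential (see \cite{BDLS} and \cite[Section 4.3]{ABRS}).

\begin{lem}\label{lem:KL}
Let $\Phi$ be a proper, lower semicontinuous, semialgebraic function and suppose $\partial\Phi(\bar z)\neq\emptyset$. There are $\vartheta\in[0,1)$ and $C,\epsilon>0$ such that
\[
(\Phi(z)-\Phi(\bar z))^\vartheta\le C\operatorname{dist}(0,\partial\Phi(z))
\]
whenever $\|z-\bar z\|<\epsilon$ and $0<\Phi(z)-\Phi(\bar z)<\epsilon$.
\end{lem}

By applying this inequality at $\hat x_k$, we obtain a rate that needs no upper bound on the steps.

\begin{prop}\label{prop:rate}
On a semialgebraic problem, every PGA sequence with $\eta_k\in[\ue,\infty]$ satisfies $\phi_k=O(k^{-\rho})$ for some $\rho>1$.
\end{prop}
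\begin{proof}
We may assume $\phi_k>0$ for all $k$. Let $\iota_S$ be the indicator function of $S$, let $f^*$ be the conjugate of $f$, and set
\[
\Phi(x,g)=\iota_S(x)+f^*(g)-\langle x,g\rangle .
\]
This function is proper, lower semicontinuous and semialgebraic, and
\[
\partial\Phi(x,g)=(N_S(x)-g)\times(\partial f^*(g)-x).
\]
On the compact set $K=S\times\partial f(S)$ the subdifferential is nonempty. The restriction of $\Phi$ to $K$ is continuous, since there $f^*(g)=\max_{y\in S}\,(\langle y,g\rangle-f(y))$.

The points $(\hat x_k,g_k)$ lie in $K$. From $g_k\in\partial f(x_k)$ and Lemma~\ref{lem:progress} we get
\[
\Phi(\hat x_k,g_k)+f_\infty=\phi_k-\langle g_k,\hat x_k-x_k\rangle\in[\phi_{k+1},\phi_k],
\qquad
\Big(\frac{x_k-\hat x_k}{\ue},\,x_k-\hat x_k\Big)\in\partial\Phi(\hat x_k,g_k).
\]
Hence these points approach the compact set $K\cap\{\Phi=-f_\infty\}$. Cover that set by finitely many neighborhoods from Lemma~\ref{lem:KL}, and choose $\vartheta\in(1/2,1)$ larger than all their exponents. For large $k$,
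\[
\phi_{k+1}^{2\vartheta}\le C_1\|\hat x_k-x_k\|^2\le C_2(\phi_k-\phi_{k+1}).
\]
Let $\nu=2\vartheta-1\in(0,1)$. If $\phi_{k+1}\ge\phi_k/2$, then
\[
\phi_{k+1}^{-\nu}-\phi_k^{-\nu}\ge\nu\phi_k^{-2\vartheta}(\phi_k-\phi_{k+1})\ge\frac{\nu}{4C_2}.
\]
Otherwise $\phi_{k+1}^{-\nu}-\phi_k^{-\nu}\ge(2^\nu-1)\phi_0^{-\nu}$. Thus $\phi_k^{-\nu}$ grows at least linearly, and we can take $\rho=1/\nu$.
\end{proof}

The passage from values to iterates does not use semialgebraicity.

\begin{prop}\label{prop:length}
Suppose $\phi_k=O(k^{-\rho})$ and the step sizes $\eta_k\in[\ue,\infty)$ have growth exponent $\sigma<\rho$. Then $\sum_k\|x_{k+1}-x_k\|<\infty$, and the limit of $\{x_k\}$ is first-order stationary.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:progress} and the Cauchy--Schwarz inequality,
\[
\sum_{N\le k<2N}\|x_{k+1}-x_k\|\le\sum_{N\le k<2N}\sqrt{\eta_k\Delta_k}\le\Big(\phi_N\sum_{k<2N}\eta_k\Big)^{1/2}\le N^{(\sigma-\rho)/2+o(1)}.
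\]
These bounds are summable over $N=2^j$, so $x_k$ converges to some $\bar x$. Lemma~\ref{lem:progress} also gives $\hat x_k\to\bar x$. Any accumulation point $g$ of the bounded sequence $\{g_k\}$ satisfies $g\in\partial f(\bar x)$ and $\bar x=P_S(\bar x+\ue g)$. The last identity means $g\in N_S(\bar x)$.
\end{proof}

\section{Nonconvergence with Faster Growth}
\label{sec:lower}

We now build problems showing that the requirement $\sigma<\rho$ cannot be relaxed to allow any larger exponent.

The idea is as follows. A point of $\rr^6$ is described by a height $h$, a clock $t>0$, and two planar vectors $w$ and $s$. The motion of $t$ and $w$ is limited by curvature, so to leading order they see the step size only through $s$. The clock runs down like a power of $k$. The vector $w$ records two small coordinates in a frame that shrinks with $t$. The two axes of the frame shrink at different rates, and this pushes $w$ counterclockwise. The vector $s$ lies on the unit circle and is weakly attracted to $w$, by an amount that increases with the step size. If $s$ were to stop, $w$ would settle at a fixed angle ahead of it, so the attraction would persist.

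The construction is guided by the known interpretation of the DC algorithm as a Bregman proximal point method \cite{FFS}. In the notation below, an infinite step is a Bregman proximal step for $G$ with kernel $b$.

\subsection{The Construction}

There are two versions, specified by integers $n,q,r,m$:
\[
\begin{array}{lllll}
\text{Type I:}& n\ge5,& q=n-1,& r=n+2,& m\ge3;\\[2pt]
\text{Type II:}& n=1,& q=2,& r=6,& m\ge13.
\end{array}
\]
In both, let $p=n+1$ and $\ell=r-q$. Note that $r>p$ and $m+p-r\ge2$.

The construction uses a small number $t_*\in(0,1)$. In this subsection and the next, $c$, $c_0$ and the constants implicit in $O(\cdot)$ and $\asymp$ are positive and depend only on the integers above. They do not depend on $t_*$, on the point, or on the step size. We take $t_*$ small enough for the finitely many estimates that follow.

Write $x=(h,u,s)\in\rr\times\rr^3\times\rr^2$ with $u=(v,y,z)$. For $v>0$, define $t>0$ and $w=(\xi,\zeta)$ by
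\begin{equation}\label{eq:coords}
v=t^n,\qquad y=t^{q+1}(\xi-\zeta),\qquad z=t^q\zeta .
\end{equation}
We identify $w$ and $s$ with complex numbers, and denote the closed unit disk by $\DD$. Let
\[
U=\{u:\ 0\le v\le t_*^n,\ \ |y|\le3v,\ \ |z|\le3v^{(n-1)/n}\},
\]
where $v^0=1$. This set is compact and convex. Its interior contains every $u$ with $0<t<t_*$ and $\|w\|\le2$. In Type I we have $\|w\|\le7$ on $U\setminus\{0\}$.

Define $b$ on $U$ by
\begin{align*}
\text{Type I:}\quad& b=\tfrac12t^p+\tfrac12t^r\|w\|^2,\qquad b(0)=0;\\
\text{Type II:}\quad& b=\tfrac12(v^2+y^2)+vyz+\tfrac12(v^2+y^2+z^2)^2.
\end{align*}
In Type II, $\frac12y^2+vyz+v^2z^2=\frac12t^6\|w\|^2$. So in both types there are polynomials $B_0,B_1$ with
\begin{equation}\label{eq:b}
b=\tfrac12t^p+\tfrac12t^r\|w\|^2+t^{p+1}B_0(t)+t^{r+1}B_1(t,w).
\end{equation}
Next, let
\[
R=\begin{pmatrix}\ell-1&0\\1&\ell\end{pmatrix},\qquad
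\Gamma(w,s)=\tfrac12\langle w,Rw\rangle+\|w-s\|^2-\tfrac12\|s\|^2,
\]
and define on $U\times\DD$
\[
G(u,s)=\frac{p}{2(m+p)}\,t^{m+p}+t^{m+r}\,\Gamma(w,s),\qquad a(u,s)=b(u)+G(u,s),
\]
with $G=0$ where $v=0$. These functions are continuous and semialgebraic. In Type II, $G$ is $v^m$ times a polynomial in $(u,s)$. Since $\Gamma\ge-1/2$, we have $G\ge0$ for small $t_*$.

By the chain rule,
\begin{equation}\label{eq:chain}
t^n\partial_v=\tfrac1n\big(t\partial_t+(\zeta-(q+1)\xi)\partial_\xi-q\zeta\partial_\zeta\big),\qquad
t^{q+1}\partial_y=\partial_\xi,\qquad t^q\partial_z=\partial_\xi+\partial_\zeta .
\end{equation}
Let $\cE$ stand for any expression that is $t$ times a polynomial in $(t,w,s)$. The gradients with respect to $u$ are then
\begin{equation}\label{eq:grads}
\begin{aligned}
\nabla b&=\Big(t\big(\tfrac{p}{2n}+\cE\big),\ \ t^{\ell-1}(\xi+\cE),\ \ t^\ell(\xi+\zeta+\cE)\Big),\\
\nabla_uG&=t^m\Big(t\big(\tfrac{p}{2n}+\cE\big),\ \ t^{\ell-1}\Gamma_\xi,\ \ t^\ell(\Gamma_\xi+\Gamma_\zeta)\Big).
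\end{aligned}
\end{equation}
Let $\Lambda=\diag(t^n,t^{q+1},t^q)$.

\begin{lem}\label{lem:convex}
If $0<t\le t_*$ and $\|w\|\le7$, then
\begin{equation}\label{eq:hessian}
\Lambda\,\nabla^2b\,\Lambda\succeq c\,t^rI .
\end{equation}
The function $b$ is convex on $U$, and $a$ is convex on $U\times\DD$. In Type II the polynomial $b$ is convex on all of $\rr^3$.
\end{lem}
\begin{proof}
Applying \eqref{eq:chain} to \eqref{eq:grads}, and using the symmetry of the Hessian, we find
\[
\Lambda\,\nabla^2b\,\Lambda=
\begin{pmatrix}t^p\big(\frac{p}{2n^2}+O(t)\big)&O(t^r)\\[2pt] O(t^r)&t^r(B+O(t))\end{pmatrix},
\qquad B=\begin{pmatrix}1&1\\1&2\end{pmatrix}.
\]
Multiply on both sides by $\diag(t^{-p/2},t^{-r/2},t^{-r/2})$. Because $r>p$, the result tends uniformly to a fixed positive definite matrix as $t\to0$. This proves \eqref{eq:hessian}.

By continuity, it suffices to check convexity on $U$ and $U\times\DD$ where $v>0$. There $\nabla_sG=t^{m+r}(s-2w)$, so $\nabla^2_{ss}a=t^{m+r}I$.

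In Type I, \eqref{eq:hessian} holds on all of $U\setminus\{0\}$, so $b$ is convex. By \eqref{eq:chain},
\[
\Lambda\,\nabla^2_{uu}G\,\Lambda=O(t^{m+p}),\qquad \Lambda\,\nabla^2_{us}G=O(t^{m+r}).
\]
Hence $\Lambda\nabla^2_{uu}a\,\Lambda\succeq\frac c2t^rI$. The Schur complement of this block is $t^{m+r}I-O(t^{2m+r})$, which is positive definite. So $a$ is convex.

In Type II, take any $u,e\in\rr^3$ and put $A=(e_1^2+e_2^2)^{1/2}$. Then
\[
\langle e,\nabla^2b(u)e\rangle\ge(1-\|u\|+2\|u\|^2)A^2-2\|u\|A|e_3|+2\|u\|^2e_3^2\ge\tfrac15A^2+\tfrac12\|u\|^2e_3^2 .
\]
The last step uses $1-\|u\|+2\|u\|^2\ge\frac78$ and $2\|u\|A|e_3|\le\frac23A^2+\frac32\|u\|^2e_3^2$. Thus $b$ is convex on $\rr^3$, and $\nabla^2b\succeq\frac15t^2I$ on $U$. All second derivatives of $G$ are $O(t^{m-2})$ on $U\times\DD$. Therefore $\nabla^2_{uu}a\succeq\frac1{10}t^2I$, with Schur complement $t^{m+6}I-O(t^{2m-6})$. This is positive definite because $m\ge13$.
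\end{proof}

In Type I, \eqref{eq:grads} shows that $b$ is $L$-Lipschitz on $U$ for some $L$. We extend it to $\rr^3$ by the formula $\min_{\tilde u\in U}\,(b(\tilde u)+L\|u-\tilde u\|)$. The extension is convex, Lipschitz and semialgebraic. In both types our problem is
\begin{equation}\label{eq:instance}
f(h,u,s)=h+b(u),\qquad
S=\{(h,u,s):\ u\in U,\ s\in\DD,\ -1\le h\le-a(u,s)\}.
\end{equation}
By Lemma~\ref{lem:convex} this is a semialgebraic problem. On $S$ we have $f\le-G\le0$, and $f(0)=0$, so the maximum value is $0$.

\subsection{A Single Step}

Let $\Omega$ be the set of $x\in S$ with
\[
0<t\le t_*/2,\qquad f(x)\ge-t^{m+p},\qquad \|s\|\ge1-t^{2m+r},\qquad \|w-s\|\le\tfrac13 .
\]
At these points $u$ is interior to $U$, so $f$ is differentiable. The next lemma shows that $\Omega$ is invariant and describes a step, uniformly in the step size. Primes denote quantities at the new point.

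\begin{lem}\label{lem:step}
Let $x\in\Omega$ and $\eta\in[1,\infty]$. In Type II assume also that $\eta\ge t^{-3}$. Let $x'$ result from a PGA step of size $\eta$ at $x$, and put $\epsilon=t^m$. Then $x'\in\Omega$, $f(x')=-G(u',s')$, and
\begin{align}
t'&=t\,\big(1-\epsilon+O(t\epsilon)\big),\label{eq:t}\\
w'&=w+\epsilon\Big(\big(\tfrac i2-2\big)w+2s'+O(t)\Big),\label{eq:w}\\
s'&=\frac{(1-\theta)s+2\theta w'}{\|(1-\theta)s+2\theta w'\|},\label{eq:s}
\end{align}
where $\theta\in(0,1]$ satisfies $\theta\asymp\min\{1,\eta t^{m+r}\}$. Moreover $\langle w',s\rangle\ge\frac58$.
\end{lem}
\begin{proof}
\emph{The change in $u$ is small.} Let $D=b(u')-b(u)-\langle\nabla b(u),u'-u\rangle\ge0$. By Definition~\ref{def:pga},
\[
0\le\langle\nabla f(x),x'-x\rangle=f(x')-f(x)-D .
\]
Since $f(x')\le0$, it follows that
\begin{equation}\label{eq:D}
0\le D\le f(x')-f(x)\le t^{m+p}.
\end{equation}
Consider $\tilde u=u+\Lambda e$ with $\|e\|\le c_0$. Its coordinates \eqref{eq:coords} satisfy
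\[
\tilde t/t=(1+e_1)^{1/n},\qquad
\tilde\xi-\tilde\zeta=(\xi-\zeta+e_2)(t/\tilde t)^{q+1},\qquad
\tilde\zeta=(\zeta+e_3)(t/\tilde t)^q .
\]
For a small constant $c_0$ we therefore have $t/2\le\tilde t\le3t/2$, $\|\tilde w\|\le2$, and
\begin{equation}\label{eq:equiv}
|\tilde t/t-1|+\|\tilde w-w\|\asymp\|e\| .
\end{equation}
Such points are interior to $U$, and \eqref{eq:hessian} applies to them. Let $\mu=\|\Lambda^{-1}(u'-u)\|$. Integrating the Hessian along the segment from $u$ to $u'$, and using convexity beyond $\|e\|=c_0$, gives $t^r\min\{\mu,c_0\}^2=O(D)$. By \eqref{eq:D} and $m+p-r\ge2$, we conclude that $\mu=O(t)$. In particular $u'$ is interior to $U$.

By \eqref{eq:grads}, $b(u')-b(u)=O(t^p\mu)$. Since $h=f-b$, \eqref{eq:D} yields
\begin{equation}\label{eq:h}
h'-h=O\big(t^p(\epsilon+\mu)\big).
\end{equation}
As $h=O(t^p)$, we have $h'>-1$.

\emph{Optimality conditions.} The only constraints that can be active at $x'$ are $h+a\le0$ and $\|s\|^2\le1$, and the active ones have linearly independent gradients. If $\lambda\ge0$ is the multiplier of the first, then
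\begin{gather}
\lambda=1-\frac{h'-h}{\eta},\qquad
\nabla b(u)-\frac{u'-u}{\eta}=\lambda\nabla_ua(u',s'),\label{eq:kkt-u}\\
\lambda (t')^{m+r}(2w'-s')-\frac{s'-s}{\eta}\in N_\DD(s').\label{eq:kkt-s}
\end{gather}
By \eqref{eq:h}, $\lambda=1+O(t^p(\epsilon+\mu))\in[\frac12,2]$. So the first constraint is active, which means $f(x')=-G(u',s')$.

\emph{The updates of $t$ and $w$.} Rewrite the second equation of \eqref{eq:kkt-u} as
\[
\nabla b(u')-\nabla b(u)+\nabla_uG(u',s')=(1-\lambda)\nabla_ua(u',s')-\frac{u'-u}{\eta},
\]
and divide its three rows by $t$, $t^{\ell-1}$ and $t^\ell$. Put $E=t(\epsilon+\mu)$. The first term on the right becomes $O(E)$. The entries of the second are bounded in absolute value by
\[
\frac\mu\eta\,\big(t^{n-1},\,t^{n-2},\,t^{n-4}\big)\ \text{ in Type I},\qquad
\frac\mu\eta\,\big(1,\,1,\,t^{-2}\big)\ \text{ in Type II}.
\]
Our assumptions on $n$ and $\eta$ make these $O(E)$ too.

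Let $\delta=t'/t-1$. Expand the left side using \eqref{eq:grads}, \eqref{eq:equiv} and $\mu=O(t)$. Each term $\cE$ in $\nabla b$ changes by $O(t\mu)$, and the second-order terms are $O(\mu^2+\epsilon\mu)=O(E)$. With the derivatives of $\Gamma$ evaluated at $(w,s')$, the three rows read
\begin{align*}
\tfrac{p}{2n}(\delta+\epsilon)&=O(E),\\
(\xi'-\xi)+(\ell-1)\delta\xi+\epsilon\Gamma_\xi&=O(E),\\
(\xi'-\xi)+(\zeta'-\zeta)+\ell\delta(\xi+\zeta)+\epsilon(\Gamma_\xi+\Gamma_\zeta)&=O(E).
\end{align*}
Subtract the second row from the third and substitute the first. This gives
\[
\delta=-\epsilon+O(E),\qquad w'-w=\epsilon\big(Rw-\nabla_w\Gamma(w,s')\big)+O(E).
\]
By \eqref{eq:equiv}, $\mu=O(\epsilon+t\mu)$. Hence $\mu=O(\epsilon)$ and $E=O(t\epsilon)$. Equations \eqref{eq:t} and \eqref{eq:w} follow, because
\[
Rw-\nabla_w\Gamma(w,s')=\tfrac12(R-R^T)w-2(w-s')=\tfrac i2w-2(w-s').
\]

\emph{The update of $s$.} Let $\chi=\lambda\eta(t')^{m+r}$ and $\theta=\chi/(1+\chi)$, with $\theta=1$ if $\eta=\infty$. Then $\theta\asymp\min\{1,\eta t^{m+r}\}\ge t^{m+r}$. Condition \eqref{eq:kkt-s} says that $s'$ is the projection of $(1-\theta)s+2\theta w'$ onto $\DD$. We have $\langle w',s\rangle\ge\|s\|^2-\frac13-O(\epsilon)\ge\frac58$, and so
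\[
\langle(1-\theta)s+2\theta w',s\rangle\ge1-2t^{2m+r}+\tfrac14\theta\ge1 .
\]
The point being projected therefore has norm at least $1$, which proves \eqref{eq:s}.

\emph{Invariance.} We know that $0<t'<t$, $\|s'\|=1$, and $G(u',s')\le(\frac12+O(t))(t')^{m+p}$. It remains to bound $\|w'-s'\|$. Testing \eqref{eq:kkt-s} at $s$ gives
\[
2\langle w',s'-s\rangle\ge\langle s',s'-s\rangle\ge\tfrac12\|s'-s\|^2 .
\]
Consequently
\begin{align*}
\|w-s'\|^2-\|w-s\|^2&=1-\|s\|^2-2\langle w,s'-s\rangle\\
&\le2t^{2m+r}-\tfrac12\|s'-s\|^2+2\|w'-w\|\,\|s'-s\|\\
&\le2t^{2m+r}+2\|w'-w\|^2=O(\epsilon^2).
\end{align*}
Thus $\|w-s'\|\le\frac13+O(\epsilon^2)$. Now \eqref{eq:w} can be written as
\[
w'-s'=\big(1-2\epsilon+\tfrac i2\epsilon\big)(w-s')+\tfrac i2\epsilon s'+O(t\epsilon).
\]
It follows that $\|w'-s'\|\le\frac13-\frac23\epsilon+\frac12\epsilon+O(t\epsilon)\le\frac13$.
\end{proof}

\subsection{The Threshold}

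From now on $t_*$ is fixed, and implicit constants may depend on it. Let $V$ be the interior of $\{x\in\Omega:t\ge t_*/4\}$ in $\rr^6$. This set is nonempty: take $t=t_*/3$, take $w=s$ with $\|s\|$ slightly below $1$, and take $h$ slightly below $-a(u,s)$. Put $C_*=((4/t_*)^m+2m)^{3/m}$.

\begin{prop}\label{prop:orbit}
Run PGA on \eqref{eq:instance} from $x_0\in V$. Assume $\eta_k\in[1,\infty]$ in Type I, and $\eta_k\in[C_*(k+1)^{3/m},\infty]$ in Type II. Then all iterates lie in $\Omega$, $-f(x_k)\asymp k^{-1-p/m}$ for $k\ge1$, and $\{x_k\}$ converges if and only if
\[
\sum_{k\ge1}\min\{1,\ \eta_k\,k^{-1-r/m}\}<\infty .
\]
\end{prop}
\begin{proof}
Equation \eqref{eq:t} gives $(t')^{-m}=t^{-m}+m+O(t)$, with the constant from Lemma~\ref{lem:step}. Since $t_*$ is small, the increment lies in $[m/2,2m]$. By induction, $x_k\in\Omega$ and
\[
t_0^{-m}+mk/2\le t_k^{-m}\le t_0^{-m}+2mk .
\]
In Type II the upper bound ensures $\eta_k\ge t_k^{-3}$, so the lemma applies at each step. Thus $\epsilon_k=t_k^m\asymp1/k$, and $-f(x_k)=G(u_k,s_k)\asymp t_k^{m+p}$ for $k\ge1$. Also $u_k\to0$ and $h_k\to0$, while $\theta_k\asymp\min\{1,\eta_kk^{-1-r/m}\}$. We must show that $\{s_k\}$ converges exactly when $\sum_k\theta_k<\infty$.

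For $k\ge1$ we have $\|s_k\|=1$. By \eqref{eq:s}, $s_{k+1}=e^{i\psi_k}s_k$, where $\psi_k$ is the argument of $1-\theta_k+2\theta_kw_{k+1}\overline{s_k}$. The real part $A_k$ of this number lies in $[1,3]$, because $\langle w_{k+1},s_k\rangle\ge\frac58$ and $\|w_{k+1}\|\le\frac43$. Hence
\begin{equation}\label{eq:psi}
\psi_k=\arctan\frac{2\theta_k\operatorname{Im}(w_{k+1}\overline{s_k})}{A_k}.
\end{equation}
In particular $|\psi_k|\le3\theta_k$, so $\{s_k\}$ converges if $\sum_k\theta_k<\infty$.

Conversely, suppose $s_k\to s_*$. Let $w_*=4s_*/(4-i)$, so that $(\frac i2-2)w_*+2s_*=0$. By \eqref{eq:w},
\[
\|w_{k+1}-w_*\|\le(1-\epsilon_k)\|w_k-w_*\|+o(\epsilon_k).
\]
Since $\sum_k\epsilon_k=\infty$, this forces $w_k\to w_*$. Therefore
\[
\operatorname{Im}(w_{k+1}\overline{s_k})\to\operatorname{Im}\frac{4}{4-i}=\frac4{17}.
\]
By \eqref{eq:psi}, $\psi_k\ge\theta_k/10$ for all large $k$. On the other hand, using a continuous branch of the argument near $s_*$, we have $\psi_k=\arg s_{k+1}-\arg s_k$ for large $k$. So $\sum_k\psi_k$ converges, and hence $\sum_k\theta_k<\infty$.
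\end{proof}

The Type I problems show that the exponent in Proposition~\ref{prop:length} is optimal at every rational rate $\rho>1$.

\begin{thm}\label{thm:example}
Let $\rho>1$ be rational and let $\beta_0>\rho$. There are $\beta\in(\rho,\beta_0)$, a semialgebraic problem in $\rr^6$ with Lipschitz objective, and a nonempty open set $V\subseteq S$ such that the following hold for PGA, for every $x_0\in V$ and all step sizes $\eta_k\in[1,\infty]$.
\begin{enumerate}[(a)]
\item The objective is differentiable at every iterate, and $\max_Sf-f(x_k)\asymp k^{-\rho}$.
\item The iterates converge if and only if $\sum_{k\ge1}\min\{1,\eta_kk^{-\beta}\}<\infty$.
\item If the step sizes are finite and have growth exponent $\sigma\ge\beta_0$, the iterates do not converge.
\end{enumerate}
\end{thm}
\begin{proof}
Choose $m\ge3$ so that $n=m(\rho-1)-1$ is an integer, $n\ge5$, and $\beta=\rho+1/m<\beta_0$. For the corresponding Type I problem, $1+p/m=\rho$ and $1+r/m=\beta$. Proposition~\ref{prop:orbit} gives (a) and (b).

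If the steps are finite and the series in (b) converges, then $\sum_{k\ge1}\eta_kk^{-\beta}<\infty$. Hence $\eta_0+\dots+\eta_k=O(k^\beta)$, so $\sigma\le\beta<\beta_0$. This proves (c).
\end{proof}

We can now characterize the step sizes that guarantee convergence.

\begin{thm}\label{thm:main}
Let $\{\eta_k\}$ be finite step sizes with $\inf_k\eta_k>0$.
\begin{enumerate}[(a)]
\item If $\eta_0+\dots+\eta_k=k^{1+o(1)}$, then on every semialgebraic problem, every PGA sequence has finite length and converges to a first-order stationary point.
\item Otherwise, there is a semialgebraic problem in $\rr^6$ on which PGA fails to converge from every starting point in a nonempty open set.
\end{enumerate}
\end{thm}
\begin{proof}
In (a) we have $\sigma=1$, so Propositions~\ref{prop:rate} and~\ref{prop:length} apply.

In (b) we have $\sigma>1$. Choose a rational $\rho$ and a real $\beta_0$ with $1<\rho<\beta_0<\sigma$, and take $f,S,V$ from Theorem~\ref{thm:example}. Let $\ue=\inf_k\eta_k$. PGA for $f/\ue$ with steps $\eta_k$ coincides with PGA for $f$ with steps $\eta_k/\ue\ge1$. These steps also have growth exponent $\sigma$, so Theorem~\ref{thm:example}(c) applies.
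\end{proof}

\subsection{Polynomial Objectives and Infinite Steps}

When all the steps grow at least polynomially, the Type II problems show that smoothness of the objective does not restore convergence.

\begin{thm}\label{thm:quartic}
Consider the convex quartic on $\rr^4\times\rr^2$ given by
\[
f(h,v,y,z,s)=h+\tfrac12(v^2+y^2)+vyz+\tfrac12(v^2+y^2+z^2)^2 .
\]
For every $\alpha>0$ there are a compact convex semialgebraic set $S$, a nonempty open set $V\subseteq S$, and a constant $C$ such that PGA does not converge whenever $x_0\in V$ and $\eta_k\in[C(k+1)^\alpha,\infty]$ for all $k$. If every step is infinite, the accumulation points form a circle.
\end{thm}
\begin{proof}
Take the Type II problem with $m\ge\max\{13,6/\alpha\}$, and let $C=C_*\ge1$. Proposition~\ref{prop:orbit} applies, and $\min\{1,\eta_kk^{-1-6/m}\}\ge1/k$. So the iterates do not converge.

If every step is infinite, then $\theta_k=1$, and $s_{k+1}=w_{k+1}/\|w_{k+1}\|=w_k/\|w_k\|+O(\epsilon_k)$. By \eqref{eq:w},
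\[
\frac{w_{k+1}}{w_k}=1+\epsilon_k\Big(\frac i2-2+\frac{2}{\|w_k\|}+O(t_k)\Big).
\]
The argument of $w_k$ thus increases by $\epsilon_k(\frac12+O(t_k))$ at step $k$. These increments tend to zero and have infinite sum. Hence the accumulation set is $\{h=0,\ u=0,\ \|s\|=1\}$.
\end{proof}

Replacing $f$ by $Cf$ gives the same conclusion for all step sizes $\eta_k\ge(k+1)^\alpha$. Among the schedules $\eta_k=(k+1)^\alpha$ with $\alpha\ge0$, only the constant one guarantees convergence, even if the objective is required to be a polynomial. For irregular schedules, Theorem~\ref{thm:main}(b) uses the Type I objective, and we do not know whether a polynomial would always do.

\begin{rem}
The objectives above are not strongly convex, and this is essential. If $f$ is $\gamma$-strongly convex, then $\Delta_k\ge\frac\gamma2\|x_{k+1}-x_k\|^2$, so $\eta_k$ can be replaced by $2/\gamma$ in the proof of Proposition~\ref{prop:length}. On semialgebraic problems with such an objective, PGA converges for all $\eta_k\in[\ue,\infty]$. This covers iterated linear optimization \cite{FKP} over semialgebraic sets, in agreement with known results for the DC algorithm \cite{LHP,Niu}.
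\end{rem}

\end{document}
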